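# The Round–Bit Trade-off of High-Accuracy Distributed PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the communication cost of distributed PCA depends on the accuracy $\epsilon$ to which the empirical leading eigenvector is computed. Let $L=\log(1/\epsilon)$, and let $K$ machines each hold $n>d$ i.i.d. points from a distribution on the unit ball of $\mathbb R^d$ that satisfies a mild density condition. We prove that every protocol with $R\le cL/\log(Kn)$ rounds exchanges $\Omega((d+d^2/R)L)$ bits on each link, where $c>0$ is an absolute constant. Messages and local computation are unrestricted. A quantized refinement method attains this bound when $K\le n$ and the eigengap is at least $51n^{-1/4}$. In that regime, if a message holds one vector of $L$-bit numbers, the optimal number of rounds is $\Theta(\min\{\sqrt d,\,L/\log n\})$. For a constant eigengap, the worst case over $n$ and $d$ is $\Theta(L/\log L)$. So the $\log(1/\epsilon)$ rate of Huang and Pan can be improved by a factor $\log\log(1/\epsilon)$, and in the worst case by no more.

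## 1. Introduction

The first principal component of points $x_1,\dots,x_N\in\mathbb R^d$ is the solution $v$ of the empirical risk minimization problem

$$\min_{\|w\|=1}\ \hat F(w)=-\tfrac12w^\top\hat Aw,\qquad \hat A=\frac1N\sum_{i=1}^Nx_ix_i^\top. \tag{1}$$

We scale the data so that $\|x_i\|\le1$, and write $\delta$ for a lower bound on the gap between the two largest eigenvalues of $\hat A$. In the distributed setting, $K$ machines hold $n=N/K$ points each, and $\hat A$ is the average of their local covariance matrices $A_k$. A unit vector $w$ is $\epsilon$-accurate if $1-(w^\top v)^2\le\epsilon$. Throughout, $L=\log(1/\epsilon)$ and logarithms are in base 2.

The distributed power and Lanczos methods converge linearly in the number of rounds. Garber et al. (2017) used the similarity of i.i.d. local samples to obtain $\tilde O((\delta\sqrt n)^{-1/2})$ rounds, with a quadratic dependence on $L$. Huang & Pan (2020) proposed the Riemannian method CEDRE to remove that quadratic dependence. Their stated bound is $O(L/(\delta\sqrt n))$ rounds, up to logarithms in $d$ and the failure probability. It charges at least one round for each halving of the error, so it is of order $L$ however large $n$ is.

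This raises the question of how much accuracy a single round can buy. Newton-type methods double the number of correct digits at each step, so one might hope for $O(\log L)$ rounds with well-chosen messages. Lower bounds for matrix-vector methods do not exclude this, because a message need not be a matrix-vector product. The classical bound of $\Omega(dL)$ bits for distributed optimization (Tsitsiklis & Luo, 1987) is only the size of one vector at the target precision.

In this paper, we answer the question up to constant factors in the large-sample regime. Our main result, Theorem 2, applies to every distribution that is $\Lambda$-regular (a density bound, Definition 2), provided $n>d\ge5$. It says that $R$ rounds and $C$ bits on a link can reach accuracy $\epsilon$ only if

$$L=O\Big((R+1)\Big(\frac C{d^2}+\log(\Lambda N)\Big)\Big). \tag{2}$$

Apart from the logarithmic term, a round therefore gains only as many digits as the *entire* budget could supply for each entry of a $d\times d$ matrix.

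Suppose also that $K,\Lambda\le n$, that $\delta\ge51n^{-1/4}$, and that $L$ exceeds a large multiple of $\log n$. Then we obtain the following tight bounds, where $c_1>0$ is an absolute constant.

| Restriction | Optimal cost |
|---|---|
| $R\le c_1L/\log n$ rounds | $\Theta((d+d^2/R)L)$ bits per link |
| $R\ge4L/\log n$ rounds | $\Theta(dL)$ bits per link |
| one vector of $L$-bit numbers per message | $\Theta(\min\{\sqrt d,\,L/\log n\})$ rounds |

The key technique is an exchange lemma. We measure what one side of a link knows about $v$ by the width of a thin region in which it can trap $v$. Whatever the messages have been, the widths available to the two sides differ by a factor of at most $\mathrm{poly}(\Lambda N)\,2^{O(C/d^2)}$. A sender learns nothing from its own message. We can therefore remove the messages one at a time, paying this factor for each. The outline is that of round elimination (Miltersen et al., 1998), with a geometric quantity in place of a smaller problem instance. The matching algorithm combines known ideas, which we credit in Section 3.

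## 2. Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We write $\mathrm{vol}(x_1,\dots,x_\ell)=\|x_1\wedge\dots\wedge x_\ell\|$ for the volume of the parallelepiped spanned by $\ell$ vectors.

**Definition 1. *Protocol:*** Machine 1 is the master and has a link to every other machine. In a round, the master sends a binary message on each link and receives a reply. After the last round it outputs a unit vector. A message is any measurable function of the sender's data, the messages it has received, and private or shared random coins. Messages on a link are self-delimiting. Hence, for fixed coins, a link that carries at most $C$ bits in total has at most $2^C$ transcripts.

Huang & Pan count real vectors. Once messages are unrestricted their precision must be limited, since one real number can encode a whole data set. We therefore count a vector of $s$-bit numbers as $ds$ bits.

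**Definition 2. *$\Lambda$-regular:*** For $\Lambda\ge1$, a distribution on the unit ball of $\mathbb R^d$ is $\Lambda$-regular if it has a density bounded by $\Lambda^d$, and its projection on every line has a density bounded by $\Lambda$.

Adding independent uniform noise from $[-a,a]^d$ to any distribution gives both bounds with $\Lambda=\sqrt d/(2a)$. Indeed, every unit vector has a coordinate of size at least $1/\sqrt d$. Only $\log\Lambda$ enters our results.

**Example 1.** Let the coordinates be independent and uniform, the first on $[-1/\sqrt2,1/\sqrt2]$ and the others on $[-1/\sqrt{2d},1/\sqrt{2d}]$. This distribution is $d$-regular. Its covariance is $\Sigma=\mathrm{diag}(\frac16,\frac1{6d},\dots,\frac1{6d})$. Since $\mathbb E\|\hat A-\Sigma\|_F^2\le1/N$, for $d\ge5$ the eigengap of $\hat A$ is at least $1/10$ with probability at least $1-3600/N$.

### 2.1. Quantization

For $0<\tau\le\rho$, the ball of radius $\rho$ contains a $\tau$-net of at most $(3\rho/\tau)^d$ points. Let $Q(x;\rho,\tau)$ be a net point nearest to $x$. It takes $\lceil d\log(3\rho/\tau)\rceil$ bits to send, and it is within $\tau$ of $x$ whenever $\|x\|\le\rho$.

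**Lemma 1.** *For $0<\eta\le1/2$, a positive semidefinite matrix of trace at most 1 can be encoded to spectral error $\eta$ with $O(d\min\{d,1/\eta\}\log(1/\eta))$ bits.*

Lemmas are proved in Appendix A, and theorems and corollaries in Appendix B.

## 3. Algorithm

Algorithm 1 has two stages. The master first obtains a symmetric approximation $B$ of $\hat A$, with leading eigenvalue $\beta$ and leading unit eigenvector $u$. It then corrects $u$ repeatedly. Given an iterate $w$ and an estimate $z$ of $\hat Aw$, the next iterate is

$$\Psi(w,z)=u+(\beta I-B)^\dagger\big(e-(u^\top e)w\big),\qquad e=z-Bw, \tag{3}$$

where $\dagger$ denotes the pseudoinverse.

> **Algorithm 1** Quantized refinement $(\eta,\delta,R)$
>
> 1. Each machine sends $A_k$ to error $\eta$, as in Lemma 1. The master averages the results to form $B$.
> 2. Set $q=8\eta/\delta$, $\hat w_1=u$, $w_0=0$, and $z_{k,0}=0$ for all $k$.
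> 3. **For** $t=1,\dots,R-1$:
>    - The master broadcasts the increment in $w_t=w_{t-1}+Q(\hat w_t-w_{t-1};\,2q^{t-1},\,q^t/4)$.
>    - Machine $k$ returns the increment in $z_{k,t}=z_{k,t-1}+Q(A_kw_t-z_{k,t-1};\,3q^{t-1},\,\eta q^t)$.
>    - The master sets $\hat w_{t+1}=\Psi\big(w_t,\frac1K\sum_kz_{k,t}\big)$.
> 4. **Output** $\hat w_R/\|\hat w_R\|$.

The update (3) is a form of classical eigenvector refinement (Stewart, 1973; Dongarra et al., 1983). Quantizing increments on shrinking balls goes back to Tsitsiklis & Luo (1987), and was applied to PCA by Alimisis et al. (2021b). Quantized preconditioners appear in Alimisis et al. (2021a). The free choice $B=A_1$ is the local preconditioning of Shamir et al. (2014) and Garber et al. (2017).

## 4. Convergence Analysis

We first record that (3) is a contraction.

**Lemma 2.** *If $\|B-\hat A\|\le\eta\le\delta/16$, there is a multiple $w^*$ of $v$ with $u^\top w^*=1$ and $\|w^*-u\|\le4\eta/\delta$. For all $z$ and all $w$ with $\|w-u\|\le1$,*

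$$\|\Psi(w,z)-w^*\|\le\frac{4\eta}\delta\|w-w^*\|+\frac2\delta\|z-\hat Aw\|.$$

**Theorem 1.** *Consider any data in the unit ball with eigengap at least $\delta$, partitioned arbitrarily, and let $0<\eta\le(\delta/16)^2$. Algorithm 1 returns an $\eta^R$-accurate vector in $R$ rounds. On each link, the first round uses $O(d\min\{d,1/\eta\}\log(1/\eta))$ bits and every later round uses $O(d\log(1/\eta))$ bits. If $\|A_1-\hat A\|\le\eta$, the first round can be omitted by taking $B=A_1$.*

When $\eta=\epsilon^{1/R}$ is admissible, the total is $O((d+d^2/R)L)$ bits. We next show that no protocol does better, unless $R$ is at least of order $L/\log(\Lambda N)$.

### 4.1. The Lower Bound

In this subsection the data are i.i.d. from a $\Lambda$-regular distribution, $K\ge2$ and $n>d\ge5$. Fix a machine other than the master. Let $U$ be its sample and $V$ all the remaining data. Write $\hat A=A_U+A_V$, where each term is the corresponding part of the sum in (1).

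We merge all the other machines into one party holding $V$, and fix the coins. This gives a deterministic two-party protocol with $2R$ alternating messages. Let $\Pi_t$ denote the first $t$ of them. If the link carries at most $C$ bits, then $\Pi_t$ takes at most $2^C$ values.

Let $\gamma$ be the law of a symmetric matrix whose upper-triangular entries are independent, $N(0,1)$ off the diagonal and $N(0,2)$ on it. This law is invariant under orthogonal conjugation.

**Lemma 3.** *The laws of $A_U$ and $A_V$ are each at most $\Lambda_1^{d^2}\gamma$, where $\Lambda_1=36\Lambda^2N$.*

Set $\ell=\lfloor(d-1)/2\rfloor$. Then $\ell\ge2$, $\ell\ge d/3$ and $2\ell+1\le d\le2\ell+2$.

**Definition 3. *Plate:*** Given orthonormal $e_1,\dots,e_{\ell-1}$ and numbers $h_1\ge\dots\ge h_\ell\ge0$, the associated plate is

$$P=\big\{x:\ |e_j^\top x|\le h_j\text{ for all }j<\ell,\ \ \mathrm{dist}(x,\mathrm{span}(e_1,\dots,e_{\ell-1}))\le h_\ell\big\}.$$

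Its *width* is $(h_1\cdots h_\ell)^{1/\ell}$.

Plates allow a party to know $v$ to very different precisions in different directions. The next two lemmas show that a plate can be learned from samples and replaced by a finite grid.

**Lemma 4.** *Every finite nonempty set $S\subset\mathbb R^d$ can be assigned a plate $P(S)$ with the following properties.*

*(a) If its width $r$ is positive, some $\ell$ vectors of $S$ have volume $r^\ell$.*

*(b) If $y_1,\dots,y_{M+1}$ are i.i.d., then $\Pr[y_{M+1}\notin P(\{y_1,\dots,y_M\})]\le\ell/(M+1)$.*

**Lemma 5.** *Let $P$ be a plate of width at most $r$, where $r>0$. There are a scale $h>0$ and a set $\mathcal N$ of at most $(10r/h)^\ell$ points with the following property. Every $x\in P$ is a convex combination of points of $\mathcal N$ that lie within $2\sqrt d\,h$ of $x$.*

The central estimate says that few matrices can place eigenvectors in $\ell$ prescribed thin plates, unless those eigenvectors span a small volume.

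**Lemma 6.** *Fix $r,r'>0$, symmetric matrices $Y_1,\dots,Y_\ell$ of norm at most 1, and plates $P_1,\dots,P_\ell$ of width at most $r$. Call a symmetric $X$ with $\|X\|\le1$ exceptional if there are unit eigenvectors $y_i\in P_i$ of $X+Y_i$, for $i\le\ell$, with $\mathrm{vol}(y_1,\dots,y_\ell)\ge(r')^\ell$. The exceptional matrices have $\gamma$-measure at most*

$$\big(80\sqrt d\;r/r'\big)^{\ell^2}.$$

We can now measure what each party knows. Let $p_t^V(r)$ be the supremum of $\Pr[v\in P(\Pi_t,V)]$ over all measurable rules that choose a plate of width at most $r$ from $\Pi_t$ and $V$. Define $p_t^U(r)$ in the same way.

**Lemma 7 (Exchange).** *Let $\kappa=1000\,d^2\Lambda_1^9\,2^{9C/d^2}$. For all $t$ and all $r>0$,*

$$p_t^U(\kappa r)\ge p_t^V(r)-\frac1{20d},\qquad p_t^V(\kappa r)\ge p_t^U(r)-\frac1{20d}.$$

**Lemma 8.** *Let $\kappa_0=10^5d^3N\Lambda^4$. If $\Pi_t$ takes at most $J$ values, then $p_t^V(r)\le\frac1{20}+J(\kappa_0r)^\ell$ for all $r>0$.*

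Lemma 7 carries the final knowledge back to the start of the protocol, where Lemma 8 applies with $J=1$. This gives the main theorem.

**Theorem 2.** *There is an absolute constant $c\ge1$ with the following property. Let $K\ge2$ and $n>d\ge5$, and let the data be i.i.d. from a $\Lambda$-regular distribution. Suppose that a protocol with $R$ rounds outputs an $\epsilon$-accurate vector with probability at least $1/2$, and that some fixed link always carries at most $C$ bits. Then*

$$L\le\frac{72RC}{d^2}+c(R+1)\log(\Lambda N), \tag{4}$$

$$L\le\frac{12C}d+c\log(\Lambda N). \tag{5}$$

The theorem holds for each regular distribution separately, even when the protocol knows that distribution. It makes no assumption on the eigengap, and the other links may carry any amount of information.

### 4.2. The Optimal Trade-off

We use the term *large-sample regime* for the following conditions.

- The data are i.i.d. from a $\Lambda$-regular distribution, with $5\le d<n$, $2\le K\le n$ and $\Lambda\le n$.
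- The eigengap of $\hat A$ is at least a known $\delta$ with probability at least $0.9$, and $n\ge(51/\delta)^4$.
- $L\ge6c\log n$, with $c$ from Theorem 2.

Protocols in this subsection must succeed with probability at least $2/3$.

**Corollary 1.** *Let $c_1=1/(12c)$. In the large-sample regime, the least number of bits per link for an $R$-round protocol is*

$$\Theta\big((d+d^2/R)L\big)\ \text{ if }1\le R\le\frac{c_1L}{\log n},\qquad\Theta(dL)\ \text{ if }R\ge\frac{4L}{\log n}.$$

When $d$ is much larger than $L/\log n$, this is a threshold. Changing the number of rounds by a constant factor moves the cost from order $d^2\log n$ to order $dL$.

**Corollary 2.** *In the large-sample regime, suppose that every message has at most $ds$ bits, where $1\le s\le L$. The optimal number of rounds is*

$$\Theta\Big(\frac Ls+\min\Big\{\sqrt{\frac{dL}s},\ \frac L{\log n}\Big\}\Big).$$

*For $s=L$ this is $\Theta(\min\{\sqrt d,\,L/\log n\})$.*

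In high dimension, more local data thus reduces the number of rounds only by a factor of order $\log n$. The last corollary concerns guarantees that hold uniformly in $n$ and $d$.

**Corollary 3.** *Fix $0<\delta\le1/10$, let $L$ be sufficiently large, and allow $dL$ bits per message.*

*(a) For all $d,n,K$, and all data in the unit ball with eigengap at least $\delta$, $O(L/\log L)$ rounds suffice under any partition.*

*(b) For i.i.d. data from Example 1 with $K=2$, $d=\lceil L^2\rceil$ and $n=d+1$, the eigengap is at least $\delta$ with probability $1-o(1)$. Every protocol that succeeds on these data with probability at least $1/2$ needs $\Omega(L/\log L)$ rounds.*

### 4.3. Accuracy in Function Value

Expanding a unit vector $w$ in the eigenbasis of $\hat A$ gives

$$\tfrac\delta2\big(1-(w^\top v)^2\big)\le\hat F(w)-\hat F(v)\le\tfrac12\big(1-(w^\top v)^2\big),$$

as in Lemma 5 of Huang & Pan (2020). Measuring accuracy by function value therefore changes $L$ by at most $\log(2/\delta)$. Since $2/3-0.1>1/2$, Corollaries 1 and 2 also hold for that measure after adjusting the constants. So does Corollary 3, with success probability $2/3$ in part (b).

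## 5. Related Work

The closest upper bounds are those of Garber et al. (2017), Huang & Pan (2020) and Chen et al. (2022), who use local data to reduce the number of rounds. Alimisis et al. (2021b) bound the number of bits for a quantized Riemannian gradient method. They also report a gap in the analysis of CEDRE; none of our proofs uses that analysis. Superlinear convergence under eigenvalue decay is classical for Krylov methods (Winther, 1980), and Corollary 3(a) has the same origin.

Lower bounds of order $dL$ bits per machine are known for convex optimization (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021). Boutsidis et al. (2016) give bounds linear in $d$ for distributed PCA. These results do not depend on the number of rounds.

Quadratic lower bounds are known for one-round optimization (Arjevani & Shamir, 2015), for finding a null vector in one pass (Dagan et al., 2019), and for solving linear systems exactly (Vempala et al., 2020). Multi-round bounds for iterative methods restrict the iterates to certain spans (Arjevani & Shamir, 2015), or restrict access to matrix-vector products (Simchowitz et al., 2018; Dereziński et al., 2026). To our knowledge, Theorem 2 gives the first tight multi-round trade-off between rounds and bits for PCA with unrestricted messages.

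Round hierarchies for discrete problems were studied by Nisan & Wigderson (1993) and Miltersen et al. (1998). Lemma 4(b) is the standard sample-compression argument (Littlestone & Warmuth, 1986; Gärtner & Welzl, 2001). Lemma 6 balances the size of a net against a small-ball probability, as is common in random matrix theory (Rudelson & Vershynin, 2008).

## 6. Conclusion

We determined the communication cost of high-accuracy distributed PCA in the large-sample regime, up to constant factors in the bits and in the location of the round threshold. With vector-sized messages and a constant eigengap, the best worst-case dependence on accuracy is $\log(1/\epsilon)/\log\log(1/\epsilon)$. The lower bound does not cover $n\le d$. It holds for small eigengaps, but we do not show that it is tight there.

## References

Alimisis, F., Davies, P., and Alistarh, D. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021a.

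Alimisis, F., Davies, P., Vandereycken, B., and Alistarh, D. Distributed principal component analysis with limited communication. *NeurIPS*, 2021b.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Boutsidis, C., Woodruff, D. P., and Zhong, P. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

Chen, X., Lee, J. D., Li, H., and Yang, Y. Distributed estimation for principal component analysis: An enlarged eigenspace analysis. *JASA*, 2022.

Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Dongarra, J. J., Moler, C. B., and Wilkinson, J. H. Improving the accuracy of computed eigenvalues and eigenvectors. *SIAM J. Numer. Anal.*, 1983.

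Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

Gärtner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

Huang, L.-K. and Pan, S. J. Communication-efficient distributed PCA by Riemannian optimization. *ICML*, 2020.

Korhonen, J. H. and Alistarh, D. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *JCSS*, 1998.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

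Rudelson, M. and Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

Stewart, G. W. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 1973.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.

Vempala, S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. *SODA*, 2020.

Winther, R. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 1980.

## Appendix A. Proofs of Lemmas

### Proof of Lemma 1

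Keep the top $m=\min\{d,\lceil2/\eta\rceil\}$ eigenvalues. The trace bound makes the truncation error at most $\eta/2$. Write the retained part as $\sum_{j\le m}a_ja_j^\top$ with $\|a_j\|\le1$, and send $Q(a_j;1,\eta/(4m))$ for each $j$. Each rank-one term changes by at most $\eta/(2m)$, so the total error is at most $\eta$. The cost is $m\lceil d\log(12m/\eta)\rceil$ bits, and $m\le3/\eta$. ∎

### Proof of Lemma 2

Let $E=\hat A-B$ and $T=I-uu^\top$. By Weyl's inequality, $B$ has eigengap at least $7\delta/8$. Hence $G=(\beta I-B)^\dagger$ satisfies $G=GT$ and $\|G\|\le8/(7\delta)$.

On the ball $\|w-u\|\le1$ we have $\|w\|\le2$ and $\|Tw\|\le1$. So for every $e$,

$$\|Te-(u^\top e)Tw\|\le\|Te\|+|u^\top e|\le\sqrt2\,\|e\|. \tag{6}$$

Put $\Phi(w)=\Psi(w,\hat Aw)=u+G(Ew-(u^\top Ew)w)$. By (6), $\|\Phi(w)-u\|\le4\eta/\delta\le1/4$. For $w,w'$ in the ball and $y=w-w'$,

$$\Phi(w)-\Phi(w')=G\big(Ey-(u^\top Ey)w-(u^\top Ew')y\big).$$

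Its norm is at most $\frac8{7\delta}(\sqrt2+2)\eta\|y\|\le\frac{4\eta}\delta\|y\|$. Thus $\Phi$ has a fixed point $w^*$ in the ball, with $u^\top w^*=1$ and $\|w^*-u\|\le4\eta/\delta$.

Let $\mu=u^\top Ew^*$. The vector $Ew^*-\mu w^*$ is orthogonal to $u$, so the fixed-point equation gives $(\beta I-B)w^*=Ew^*-\mu w^*$. This says that $\hat Aw^*=(\beta+\mu)w^*$. The eigenvalue $\beta+\mu$ is within $3\eta<\delta$ of the largest one, so $w^*$ is a multiple of $v$.

Finally, (6) gives $\|\Psi(w,z)-\Phi(w)\|\le\frac2\delta\|z-\hat Aw\|$. ∎

### Proof of Lemma 3

Let $m=d(d+1)/2$. Densities of symmetric matrices refer to their $m$ upper-triangular entries.

The standard Gaussian density in $\mathbb R^d$ is at least $3^{-d}$ on the unit ball. So the law of one data point is at most $(3\Lambda)^d$ times the Gaussian law. The sum of the outer products of $d+1$ independent standard Gaussian vectors has the Wishart density

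$$\frac{e^{-\mathrm{tr}(S)/2}}{2^m\,\pi^{d(d-1)/4}\prod_{j=2}^{d+1}\Gamma(j/2)}$$

on positive definite matrices (Muirhead, 1982, Theorem 3.2.1). This is at most 1, because each gamma factor exceeds $1/2$. The corresponding sum for $d+1$ data points therefore has density at most $(9\Lambda^2)^m$.

Each of $A_U$ and $A_V$ is such a sum divided by $N$, plus an independent matrix. Its density is thus at most $(9\Lambda^2N)^m$. Both matrices have Frobenius norm at most 1, and on that set the density of $\gamma$ is at least $(4\pi)^{-m/2}e^{-1/4}\ge4^{-m}$. The density ratio is at most $\Lambda_1^m\le\Lambda_1^{d^2}$. ∎

### Proof of Lemma 4

For $j=1,\dots,\ell$, select the vector of $S$ farthest from the span of those already selected, breaking ties lexicographically. Let $h_j$ be this distance and $e_j$ the new Gram–Schmidt direction. If the distance is zero, stop, set the remaining $h_j$ to zero, and complete the directions by a fixed rule.

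The $h_j$ are nonincreasing. Every $y\in S$ satisfies

$$|e_j^\top y|\le\mathrm{dist}(y,\mathrm{span}(e_1,\dots,e_{j-1}))\le h_j,$$

so the resulting plate $P(S)$ contains $S$. If $h_\ell>0$, the selected vectors have volume $h_1\cdots h_\ell$. This proves (a).

For (b), call an index $i\le M+1$ *outlying* if $y_i$ is not in the plate of the other $M$ vectors. An outlying vector differs from all the others. It must also be selected in the run on the full set, since deleting an unselected vector does not change the plate. So at most $\ell$ indices are outlying, and (b) follows by exchangeability. ∎

### Proof of Lemma 5

If $h_\ell=0$, raise the zero parameters to a positive number small enough to keep them ordered and the width at most $r$. Set $h=h_\ell$, and let $f_1,\dots,f_{d-\ell+1}$ be an orthonormal basis of the complement of $e_1,\dots,e_{\ell-1}$. Define

$$\mathcal N=\Big\{h\sum_{j<\ell}a_je_j\pm\sqrt d\,hf_i:\ a_j\in\mathbb Z,\ |a_j|\le\lceil h_j/h\rceil,\ 1\le i\le d-\ell+1\Big\}.$$

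Since $h_j\ge h$ and $d\le2\ell+2$,

$$|\mathcal N|\le2d\prod_{j<\ell}\frac{5h_j}h\le2d\,5^{\ell-1}\Big(\frac rh\Big)^\ell\le\Big(\frac{10r}h\Big)^\ell.$$

Let $x\in P$. Its component along the $e_j$ is a convex combination of the corners of a grid cell of side $h$. Its remaining component has norm at most $h$, so it lies in the convex hull of the points $\pm\sqrt d\,hf_i$. The product of these two combinations expresses $x$ through points of $\mathcal N$. Their squared distance from $x$ is at most $(\ell-1)h^2+(\sqrt d+1)^2h^2\le4dh^2$. ∎

### Proof of Lemma 6

Apply Lemma 5 to each $P_i$, obtaining a grid $\mathcal N_i$ and a scale $\tau_i$.

*Step 1: moving to the grids.* Let $X$ be exceptional, with eigenvectors $y_i$ and eigenvalues $\lambda_i$. Volume is the norm of a multilinear map, so it is convex in each argument. We can therefore replace $y_1,\dots,y_\ell$, one at a time, by points $a_i\in\mathcal N_i$ such that

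$$\|a_i-y_i\|\le2\sqrt d\,\tau_i,\qquad\mathrm{vol}(a_1,\dots,a_\ell)\ge(r')^\ell.$$

Since $\|X+Y_i-\lambda_iI\|\le4$, we have $\|(X+Y_i-\lambda_iI)a_i\|\le8\sqrt d\,\tau_i$.

For each tuple $(a_1,\dots,a_\ell)$ and each $i$, fix an $\ell$-dimensional subspace $W_i$ orthogonal to $a_1,\dots,a_\ell$ and to $Y_ia_i$. This is possible because $d\ge2\ell+1$, and the choice does not involve $X$. Projecting onto $W_i$ gives

$$\|\mathrm{proj}_{W_i}Xa_i\|\le8\sqrt d\,\tau_i\qquad(i=1,\dots,\ell). \tag{7}$$

*Step 2: one tuple.* Fix a tuple of volume at least $(r')^\ell$, and let $X\sim\gamma$. Let $b_1,\dots,b_\ell$ be its Gram–Schmidt basis. Let $g_i$ be the distance from $a_i$ to the span of its predecessors, so that $\prod_ig_i\ge(r')^\ell$.

By orthogonal invariance, the projections of $Xb_1,\dots,Xb_\ell$ onto $\mathrm{span}(a_1,\dots,a_\ell)^\perp$ are independent standard Gaussian vectors. The first $i-1$ of them determine the first $i-1$ conditions in (7). Given these projections, $\mathrm{proj}_{W_i}Xa_i$ is Gaussian on $W_i$ with covariance $g_i^2I$. It lies in a given ball of radius $\rho$ with probability at most $(\rho/g_i)^\ell$. Hence (7) has probability at most

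$$\prod_{i=1}^\ell\Big(\frac{8\sqrt d\,\tau_i}{g_i}\Big)^\ell\le(r')^{-\ell^2}\prod_{i=1}^\ell\big(8\sqrt d\,\tau_i\big)^\ell.$$

*Step 3: all tuples.* There are at most $\prod_i(10r/\tau_i)^\ell$ tuples. The scales $\tau_i$ cancel in the union bound, leaving $(80\sqrt d\,r/r')^{\ell^2}$. ∎

### Proof of Lemma 7

We prove the first inequality. The second follows by interchanging $U$ and $V$. Let $v(U,V)$ be a measurable choice of leading unit eigenvector of $A_U+A_V$. Its sign is irrelevant, because plates are symmetric about the origin.

Fix a rule $P(\pi,V)$ of width at most $r$ that succeeds with probability $p$. Define

$$y_\pi(U,V)=\begin{cases}v(U,V)&\text{if }v(U,V)\in P(\pi,V),\\0&\text{otherwise.}\end{cases}$$

Each event $\{\Pi_t=\pi\}$ is a rectangle in $(U,V)$. Since $U$ and $V$ are independent, they remain independent given that event. Let $\nu_\pi$ be the conditional law of $V$. Set $M=20d^2$. For every $\pi$ of positive probability, draw $V_{\pi,1},\dots,V_{\pi,M}$ independently from $\nu_\pi$, and independently of $(U,V)$.

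On transcript $\pi$, the holder of $U$ applies Lemma 4 to the vectors $y_\pi(U,V_{\pi,i})$, $i\le M$, and obtains a plate $P'$. It outputs $P'$ if the width is at most $\kappa r$, and the plate $\{0\}$ otherwise. There are two sources of loss.

*The plate may miss.* Given $U$ and $\Pi_t=\pi$, the samples $V,V_{\pi,1},\dots,V_{\pi,M}$ are i.i.d. By Lemma 4(b),

$$\Pr[y_{\Pi_t}(U,V)\notin P']\le\frac\ell{M+1}\le\frac1{40d}.$$

*The plate may be too wide.* In that case, Lemma 4(a) gives $\ell$ vectors $y_\pi(U,V_{\pi,i})$ of volume greater than $(\kappa r)^\ell$. None of them is zero. Each is therefore a unit eigenvector of $A_U+A_{V_{\pi,i}}$ lying in $P(\pi,V_{\pi,i})$. So $A_U$ is exceptional, in the sense of Lemma 6, for some transcript and some choice of $\ell$ indices.

Condition on all the auxiliary samples, which does not change the law of $U$. Lemmas 3 and 6, with a union bound over transcripts and indices, bound the probability of this event by

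$$2^CM^\ell\Lambda_1^{d^2}\Big(\frac{80\sqrt d}\kappa\Big)^{\ell^2}\le(20d^2)^\ell\big(12d^{3/2}\big)^{-\ell^2}\le(7d)^{-\ell}\le\frac1{40d}.$$

The first step uses $9\ell^2\ge d^2$, and the other two use $\ell\ge2$.

When the original rule succeeds, $y_{\Pi_t}(U,V)=v$. The new rule thus succeeds with probability at least $p-1/(20d)$. Some fixed value of the auxiliary samples does at least as well. Taking the supremum over the original rule completes the proof. ∎

### Proof of Lemma 8

Let $x_1,\dots,x_d$ be the first $d$ points of $U$, and put $\xi=1/(40d\Lambda)$. By the bound on one-dimensional projections, each $x_j$ is within $\xi$ of the span of the other $d-1$ with probability at most $2\Lambda\xi$. So, outside an event of probability $1/20$, all $d$ distances are at least $\xi$.

In that case, the inverse of the matrix with rows $x_j^\top$ has columns of norm at most $1/\xi$. This gives $1=\|v\|\le\sum_j|x_j^\top v|/\xi$. Hence $|x_j^\top v|\ge\xi/d$ for some $j$.

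Fix $j$ and condition on every data point except $x_j$. This fixes the matrix $H=\hat A-x_jx_j^\top/N$ and the at most $J$ plates $P(\pi,V)$. If $\lambda$ is the leading eigenvalue of $\hat A$, then

$$(x_j^\top v)\,x_j=N(\lambda I-H)v,\qquad\|\lambda I-H\|\le1.$$

Suppose that $|x_j^\top v|\ge\xi/d$ and that $v$ lies in one of these plates, with grid $\mathcal N$ and scale $h$ from Lemma 5. Some $a\in\mathcal N$ is within $2\sqrt d\,h$ of $v$. Then $x_j$ is within

$$\rho=80d^{5/2}N\Lambda h$$

of $\mathrm{span}(a,Ha)$. Since $\ell\le d-2$, the points of the unit ball with this property lie in a box with $\ell$ sides of length $2\rho$ and $d-\ell$ sides of length 2. That box has probability at most $(2\Lambda)^d\rho^\ell$.

Summing over grid points, plates and $j$ gives at most

$$dJ(2\Lambda)^d\big(800d^{5/2}N\Lambda r\big)^\ell\le J(\kappa_0r)^\ell,$$

where we used $d(2\Lambda)^d\le(4\Lambda)^{3\ell}$. ∎

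## Appendix B. Proofs of Theorems and Corollaries

### Proof of Theorem 1

Since $\delta\le1$, we have $\eta\le\delta/16$ and $8\eta\le q\le1/2$. Also $q^2\le\eta$. Lemma 1 gives $\|B-\hat A\|\le\eta$, so Lemma 2 applies. We show by induction that, for each $t\ge1$ at which these quantities are defined,

$$\|\hat w_t-w^*\|\le\tfrac34q^t,\qquad\|w_t-w^*\|\le q^t,\qquad\|z_{k,t}-A_kw_t\|\le\eta q^t.$$

The first bound holds at $t=1$ because $\|u-w^*\|\le q/2$. Suppose that it holds at $t$, and that all three hold at earlier positive times.

The input to the master's quantizer has norm 1 if $t=1$, and at most $\frac34q^t+q^{t-1}\le2q^{t-1}$ otherwise. It is therefore in range, which gives the second bound and $\|w_t-w_{t-1}\|\le2q^{t-1}$.

Since $\|A_k\|\le1$, the input to machine $k$'s quantizer has norm at most $2q^{t-1}+\eta q^{t-1}\le3q^{t-1}$. This gives the third bound.

Finally, $\|w_t-u\|\le q+q/2\le1$. By Lemma 2,

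$$\|\hat w_{t+1}-w^*\|\le\frac{6\eta}\delta q^t=\tfrac34q^{t+1}.$$

As $\|w^*\|\ge1$, the squared sine of the angle between $\hat w_R$ and $v$ is at most $q^{2R}\le\eta^R$. The two messages of an iteration have $\lceil d\log(24/q)\rceil$ and $\lceil d\log(9/(\eta q))\rceil$ bits. Both are $O(d\log(1/\eta))$. ∎

### Proof of Theorem 2

Fix the coins so that the success probability is still at least $1/2$. The output $w$ is then a function of $(\Pi_{2R},V)$. Take the plate with $e_1=w$, $h_1=1$ and $h_2=\dots=h_\ell=\sqrt\epsilon$. It contains $v$ whenever the protocol succeeds. Its width is $\epsilon^{(\ell-1)/(2\ell)}$, which is at most $r_0=\epsilon^{1/4}$. Thus

$$p_{2R}^V(r_0)\ge\tfrac12. \tag{8}$$

By Lemma 8 and $\ell\ge2$, the inequality $p_t^V(r)\ge2/5$ implies

$$r\ge\frac{J^{-1/\ell}}{2\kappa_0}. \tag{9}$$

Applying this to (8) with $J=2^C$ gives $L\le12C/d+4\log(2\kappa_0)$. Since $d\le N$, this proves (5). If $R>d$, then (5) implies (4). So assume $R\le d$.

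Message $2j$ is sent by the holder of $U$, so $\Pi_{2j}$ is a function of $(\Pi_{2j-1},U)$. Hence $p_{2j-1}^U\ge p_{2j}^U$. Message $2j-1$ is sent by the holder of $V$, so likewise $p_{2j-2}^V\ge p_{2j-1}^V$. Combining these facts with two applications of Lemma 7,

$$p_{2j-2}^V(\kappa^2r)\ \ge\ p_{2j-1}^V(\kappa^2r)\ \ge\ p_{2j-1}^U(\kappa r)-\frac1{20d}\ \ge\ p_{2j}^U(\kappa r)-\frac1{20d}\ \ge\ p_{2j}^V(r)-\frac1{10d}.$$

Iterating from $j=R$ down to $j=1$, starting from (8), gives

$$p_0^V(\kappa^{2R}r_0)\ge\frac12-\frac R{10d}\ge\frac25.$$

The empty transcript takes a single value. So (9) gives $\kappa^{2R}\epsilon^{1/4}\ge1/(2\kappa_0)$, that is,

$$L\le\frac{72RC}{d^2}+8R\log\big(1000d^2\Lambda_1^9\big)+4\log(2\kappa_0).$$

Both logarithms are $O(\log(\Lambda N))$, which proves (4). ∎

### Proof of Corollary 1

*Lower bounds.* In the large-sample regime, $c\log(\Lambda N)\le3c\log n\le L/2$. So (5) gives $C\ge dL/24$ for every $R$. If $1\le R\le c_1L/\log n$, the last term of (4) is at most $6cR\log n\le L/2$. Then $C\ge d^2L/(144R)$.

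*Upper bound for few rounds.* If $R\le2L/\log n$, then $\eta=2^{-L/R}\le n^{-1/2}\le(\delta/16)^2$. Theorem 1 gives $O((d+d^2/R)L)$ bits.

*Upper bound for many rounds.* Take $\eta=10/\sqrt n$. Then $\eta\le(\delta/16)^2$ and $\eta\le n^{-1/4}$. Independence gives $\mathbb E\|A_1-\hat A\|_F^2\le1/n$, so $\|A_1-\hat A\|\le\eta$ with probability at least $0.99$. Run Algorithm 1 with $B=A_1$ for $\lceil L/\log(1/\eta)\rceil-1$ iterations. This takes at most $4L/\log n$ rounds and $O(dL)$ bits.

Both protocols succeed with probability at least $0.89$. ∎

### Proof of Corollary 2

Here $C\le2Rds$. Inequality (5) gives $R\ge L/(48s)$, and in particular $R\ge1$. Inequality (4) then gives

$$L\le\frac{144R^2s}d+6cR\log n.$$

One of the two terms is at least $L/2$, which proves the lower bound.

For the upper bound, note that the message lengths in Algorithm 1 are fixed in advance. A run with $T$ rounds and $C$ bits per link can therefore be split into $O(T+C/(ds))$ rounds with $ds$-bit messages. The many-round protocol above then takes $O(L/\log n+L/s)$ rounds. If $\sqrt{dL/s}<L/\log n$, use instead the few-round protocol with $T=\lceil\sqrt{dL/s}\rceil\le2L/\log n$. It takes

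$$O\Big(T+\frac{dL}{sT}+\frac Ls\Big)=O\Big(\sqrt{\frac{dL}s}+\frac Ls\Big)$$

rounds. ∎

### Proof of Corollary 3

(a) For $L\ge(16/\delta)^2$, apply Theorem 1 with $\eta=1/L$ and $R=\lceil L/\log L\rceil$. The first message has $O(dL\log L)$ bits and can be spread over $O(\log L)$ rounds. Each later message has $O(d\log L)$ bits.

(b) The eigengap statement is in Example 1. We have $\log(\Lambda N)=O(\log L)$ and $C\le2RdL$. Since $d\ge L^2$, inequality (4) gives

$$L\le\frac{144R^2}L+O\big((R+1)\log L\big).$$

Hence $R=\Omega(L/\log L)$. ∎
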